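# A Short Proof of the Hierarchy and Recursion for Strong Communities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, Al-Bashabsheh and Chan defined strong communities through the cores of a finite convex game. They gave a dual formula for community strength, a hierarchy of the communities, and a recursion for computing them. We give a short, self-contained proof of these results for every normalized supermodular characteristic function. The dual formula comes from the classical marginal vector of Shapley and Edmonds. The hierarchy and the recursion identity then follow from one fact: a minimal non-empty minimizer of the dual cost is strong, and contains every strong set that it meets. We also show that the original stopping rule for the recursion can miss a community, and give a rule that is always correct.**

## I. Introduction

Community detection asks for groups whose members are closely tied to one another. Methods with a threshold parameter often produce nested groups, as in clustering by minimum cuts [3], [4] and in info-clustering [5].

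Cooperative game theory gives one way to measure such ties. Zhao, Al-Bashabsheh and Chan [1], [2] call a coalition strong if each non-empty proper part of it can receive a large average payoff within the core. Their main result describes the maximal strong coalitions of a convex game: these form a hierarchy and can be found recursively by submodular minimization [1, Theorems 3 and 4]. The description rests on a dual characterization of strength [1, Theorems 1 and 2].

The argument in [1] starts from an inequality for the strength of a union, similar to one in [5]. From this it derives a separation property of minimizers, and then the recursion.

In this work, we reverse that order. The separation property takes one application of submodularity, and both the hierarchy and the recursion follow from it in a few lines. The union inequality is no longer needed as an input. The tools are classical: the uncrossing of a minimizer with another set [6], and the marginal vector of Shapley [7] and Edmonds [8]. For the dual formula we use their argument, written out in full, and claim no improvement on it. The new simplification is in the hierarchy and the recursion.

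Section II gives the definitions. Section III treats the strength and the hierarchy, and Section IV treats the recursion. Section V compares the proofs and discusses the stopping rule, and Section VI concludes. Proofs not given in the text are in the Appendix. Theorems are numbered as in [1].

## II. Problem Formulation

Let $V$ be a finite set with $|V|\ge2$. Throughout, $(V,g)$ is a convex game: $g:2^V\to\mathbb R$ satisfies $g(\emptyset)=0$ and

$$g(B)+g(C)\le g(B\cup C)+g(B\cap C)\quad\text{for all }B,C\subseteq V. \tag{1}$$

Nothing else is assumed about $g$. Write $r(B):=\sum_{i\in B}r_i$. For non-empty $C\subseteq V$, let

$$\operatorname{Core}(C,g):=\{r\in\mathbb R^C\mid r(C)=g(C),\ r(B)\ge g(B)\text{ for all }B\subseteq C\}. \tag{2}$$

**Definition 1** ([1]) The *strength* of $C\subseteq V$ with $|C|>1$ is

$$\sigma(C):=\min_{\emptyset\ne B\subsetneq C}\ \max_{r\in\operatorname{Core}(C,g)}\frac{r(B)}{|B|}. \tag{3}$$

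We give singletons strength $+\infty$. For $\alpha\in\mathbb R$, we call a non-empty set $C$ *$\alpha$-strong* if $\sigma(C)>\alpha$.

**Definition 2** ([1]) The *strong communities* of $W\subseteq V$ at threshold $\alpha$ are the members of

$$\mathcal C_\alpha(W):=\operatorname{maximal}\{C\subseteq W\mid |C|>1,\ \sigma(C)>\alpha\}. \tag{4}$$

The words maximal and minimal always refer to inclusion. Thus $\mathcal C_\alpha(W)$ is obtained by listing the maximal $\alpha$-strong subsets of $W$ and discarding the singletons.

## III. Main Results

### A. Characterization of community strength

**Theorem 1** *For $C\subseteq V$ with $|C|>1$,*

$$\sigma(C)=\min_{\emptyset\ne T\subsetneq C}\frac{g(C)-g(T)}{|C\setminus T|}. \tag{5}$$

*If $\mathcal B(C)$ is the collection of minimizers in (5), then the minimizers in (3) are exactly the sets $C\setminus T$ with $T\in\mathcal B(C)$.*

For $\alpha\in\mathbb R$ and non-empty $C\subseteq V$, define

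$$f_\alpha(B):=\alpha|B|-g(B),\qquad \hat f_\alpha(C):=\min_{\emptyset\ne B\subseteq C}f_\alpha(B), \tag{6}$$

and let $\mathcal B_\alpha(C)$ be the collection of minimizers. The choice $B=C$ is allowed, as in [1, (9) and (16a)]. By (1), the cost $f_\alpha$ is submodular.

**Theorem 2** *For $C\subseteq V$ with $|C|>1$, the numbers*

$$\sigma(C)-\alpha\qquad\text{and}\qquad\min_{\emptyset\ne T\subsetneq C}f_\alpha(T)-f_\alpha(C)$$

*are both positive, both zero, or both negative. Moreover,*

$$\begin{aligned}
\mathcal B_\alpha(C)&=\{C\}&&\text{if }\alpha<\sigma(C),\\
\mathcal B_\alpha(C)&=\mathcal B(C)\cup\{C\}&&\text{if }\alpha=\sigma(C),\\
\mathcal B_\alpha(C)&\not\ni C&&\text{if }\alpha>\sigma(C),
\end{aligned}$$

*and the first turning point of $\alpha\mapsto\hat f_\alpha(C)$ is at $\sigma(C)$.*

In particular, for every non-empty $C$, including singletons,

$$C\text{ is }\alpha\text{-strong}\iff f_\alpha(T)>f_\alpha(C)\text{ for all }\emptyset\ne T\subsetneq C. \tag{7}$$

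Sets with the property on the right are known as the *extreme sets* of $f_\alpha$. They have been studied for symmetric submodular functions [9] and for posimodular functions [10].

### B. Representation of strong communities

The following lemma yields both the hierarchy and the recursion.

**Lemma 1** *Let $\emptyset\ne W\subseteq V$, and let $M$ be a minimal member of $\mathcal B_\alpha(W)$. Then $M$ is $\alpha$-strong, and it contains every $\alpha$-strong subset of $W$ that it meets.*

PROOF Every non-empty proper subset of $M$ costs more than $M$, so $M$ is $\alpha$-strong by (7). If $C\subseteq W$ meets $M$, then submodularity and the optimality of $M$ give

$$f_\alpha(C\cap M)-f_\alpha(C)\le f_\alpha(M)-f_\alpha(C\cup M)\le0. \tag{8}$$

If $C$ is $\alpha$-strong, (7) forces $C\cap M=C$. ■

**Theorem 3** *Let $C_1\in\mathcal C_{\alpha_1}(V)$ and $C_2\in\mathcal C_{\alpha_2}(V)$, with $\alpha_1\le\alpha_2$. Then $C_1\supseteq C_2$ or $C_1\cap C_2=\emptyset$. If $C_1\supsetneq C_2$, then $\alpha_1<\alpha_2$.*

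PROOF Both sets are $\alpha_1$-strong. Suppose they intersect, and take a minimal $M\in\mathcal B_{\alpha_1}(C_1\cup C_2)$. It meets one of the two sets, so it contains that set by Lemma 1. It therefore meets and contains the other as well. Thus $C_1\cup C_2=M$ is $\alpha_1$-strong, and the maximality of $C_1$ gives $C_2\subseteq C_1$. If $\alpha_1=\alpha_2$, the maximality of $C_2$ gives equality. ■

Put $\mathcal C:=\bigcup_{\alpha\in\mathbb R}\mathcal C_\alpha(V)$. The dendrogram of [1] has root $V$, internal nodes $\mathcal C$, and the singletons as leaves. Its parent map is described by the next two propositions, which are not needed for the recursion.

**Proposition 1** *For $\emptyset\ne B\subsetneq V$, there is a unique minimal member $p(B)$ of $\mathcal C$ that strictly contains $B$.*

**Proposition 2** *For $B,C\in\mathcal C$, we have $p(B)=C$ if and only if $B\in\mathcal C_{\sigma(C)}(C)$.*

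## IV. Computation of Strong Communities

Any selection of minimal minimizers can be split off from the ground set.

**Theorem 4** *Let $\alpha\in\mathbb R$ and $\emptyset\ne W\subseteq V$. Let $\mathcal M$ be any collection of minimal members of $\mathcal B_\alpha(W)$, and put $U:=W\setminus\bigcup\mathcal M$. Then*

$$\mathcal C_\alpha(W)=\{M\in\mathcal M\mid |M|>1\}\cup\mathcal C_\alpha(U). \tag{9}$$

PROOF By Lemma 1, the members of $\mathcal M$ are $\alpha$-strong, and two of them that meet are equal. Also by Lemma 1, each $\alpha$-strong subset of $W$ lies inside a member of $\mathcal M$ or inside $U$. Hence the maximal $\alpha$-strong subsets of $W$ are the members of $\mathcal M$ together with the maximal $\alpha$-strong subsets of $U$. Discarding singletons gives (9). ■

The identity of [1, Theorem 4] is the case $W=V$ with

$$\mathcal M=\mathcal B^*_\alpha(V):=\{M\in\operatorname{minimal}\mathcal B_\alpha(V)\mid |M|>1\}.$$

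To compute $\mathcal C_\alpha(V)$, start with $W=V$ and repeat the following while $|W|>1$:

1) Find a minimal $M\in\mathcal B_\alpha(W)$.
2) Output $M$ if $|M|>1$.
3) Replace $W$ by $W\setminus M$, even if $M$ is a singleton.

There are at most $|V|-1$ rounds, and by (9) the output is exactly $\mathcal C_\alpha(V)$. Step 1 is the submodular minimization problem treated in [1, Section IV].

## V. Discussions

*Comparison of the proofs.* In [1], Theorem 3 rests on the inequality

$$\sigma(C_1\cup C_2)\ge\min\{\sigma(C_1),\sigma(C_2)\}\quad\text{for }C_1\cap C_2\ne\emptyset, \tag{10}$$

which is stated there without proof. The separation property [1, Proposition 3] is argued from (10) with a maximal counterexample. Theorem 4 is then obtained by checking three inclusions.

Here (8) replaces both (10) and the maximal counterexample. Keeping singletons until the last step lets us read off the recursion from a partition of $W$. Starting from Definition 1, the whole proof uses supermodularity in two places, (8) and (11), and relies on no cited result.

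Both intermediate results of [1] are recovered along the way. The proof of Theorem 3 shows that, for every $\alpha$, two intersecting $\alpha$-strong sets have an $\alpha$-strong union. This is (10). Inequality (8) holds for every minimizer $M$, minimal or not, which gives [1, Proposition 3].

*The stopping rule.* The procedure attached to [1, Theorem 4] removes only non-singleton minimizers, and stops if a round removes nothing. This clause is false in general.

Take $V=\{1,2,3\}$ with a single undirected edge $\{2,3\}$, and let $-g(B)$ be the number of edges with exactly one end in $B$. This is the game [1, (17)] with $\beta=0$. At $\alpha=\frac12$ the costs are as follows.

| $B$ | $\{1\}$ | $\{2\},\{3\}$ | $\{2,3\}$ | $\{1,2\},\{1,3\}$ | $V$ |
|---|---|---|---|---|---|
| $f_{1/2}(B)$ | $1/2$ | $3/2$ | $1$ | $2$ | $3/2$ |

The only minimizer is $\{1\}$, so that procedure stops with no output. Yet $\mathcal C_{1/2}(V)=\{\{2,3\}\}$ by (7). The procedure of Section IV deletes $\{1\}$ and then finds $\{2,3\}$.

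These comparisons refer to the text of [1]. We have not examined the full text of the journal version [2], and claim no priority for the correction of the stopping rule.

## VI. Conclusions

In a finite convex game, a minimal non-empty minimizer of $f_\alpha$ is $\alpha$-strong and contains every $\alpha$-strong set that it meets. Applied to the union of two communities, this gives the hierarchy. Applied to the whole ground set, it gives the recursion, which finds every strong community provided singleton minimizers are also removed.

## References

[1] C. Zhao, A. Al-Bashabsheh, and C. Chan, "Game theoretic clustering for finding strong communities," manuscript with appendix, Feb. 2022. Available: https://github.com/ao-hk/game_clustering

[2] C. Zhao, A. Al-Bashabsheh, and C. Chan, "Game theoretic clustering for finding strong communities," *Entropy*, vol. 26, no. 3, art. 268, 2024.

[3] G. W. Flake, R. E. Tarjan, and K. Tsioutsiouliklis, "Graph clustering and minimum cut trees," *Internet Mathematics*, vol. 1, no. 4, pp. 385–408, 2004.

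[4] C. Chan, A. Al-Bashabsheh, C. Zhao *et al.*, "Finding better web communities in digraphs via max-flow min-cut," in *IEEE International Symposium on Information Theory*, 2019, pp. 410–414.

[5] C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced, and T. Liu, "Info-clustering: A mathematical theory for data clustering," *IEEE Transactions on Molecular, Biological and Multi-Scale Communications*, vol. 2, no. 1, pp. 64–91, 2016.

[6] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.

[7] L. S. Shapley, "Cores of convex games," *International Journal of Game Theory*, vol. 1, pp. 11–26, 1971.

[8] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970, pp. 69–87.

[9] H. Nagamochi, "Minimum degree orderings," *Algorithmica*, vol. 56, no. 1, pp. 17–34, 2010.

[10] T. Ishii and K. Makino, "Posimodular function optimization," arXiv:1410.6030, 2014.

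## VII. Appendix

### Proof of Theorem 1

Fix $\emptyset\ne T\subsetneq C$. Every core vector satisfies $r(C\setminus T)=g(C)-r(T)\le g(C)-g(T)$. We check that the marginal vector of [7], [8] attains this bound.

Number the players of $C$ as $1,\dots,|C|$, with those of $T$ first. Write $[i]=\{1,\dots,i\}$ and put $r_i:=g([i])-g([i-1])$. Then $r(T)=g(T)$ and $r(C)=g(C)$. For $S\subseteq C$, apply (1) to $S\cap[i]$ and $[i-1]$ for each $i\in S$ to get

$$r(S)\ge\sum_{i\in S}\bigl(g(S\cap[i])-g(S\cap[i-1])\bigr)=g(S). \tag{11}$$

So $r$ is in the core and attains the bound. The term for $B=C\setminus T$ in (3) therefore equals the term for $T$ in (5), which proves both claims. ■

### Proof of Theorem 2

For $\emptyset\ne T\subsetneq C$,

$$f_\alpha(T)-f_\alpha(C)=|C\setminus T|\left(\frac{g(C)-g(T)}{|C\setminus T|}-\alpha\right).$$

By Theorem 1, these differences are all positive if $\alpha<\sigma(C)$. If $\alpha=\sigma(C)$, they are non-negative and vanish exactly on $\mathcal B(C)$. If $\alpha>\sigma(C)$, at least one is negative. This gives the claims about the sign and about $\mathcal B_\alpha(C)$. It also shows that $\hat f_\alpha(C)$ agrees with the line $\alpha\mapsto f_\alpha(C)$ exactly for $\alpha\le\sigma(C)$, which locates the first turning point. ■

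### Proof of Proposition 1

The members of $\mathcal C$ that strictly contain $B$ intersect pairwise, so they form a chain by Theorem 3. This finite chain contains $V$, because $V\in\mathcal C_\alpha(V)$ for $\alpha<\sigma(V)$. Its least member is $p(B)$. ■

### Proof of Proposition 2

Put $\alpha=\sigma(C)$, so that $C\in\mathcal C_\gamma(V)$ for some $\gamma<\alpha$. Each $D\in\mathcal C_\alpha(C)$ lies in a member of $\mathcal C_\alpha(V)$. That member is contained in $C$ by Theorem 3, and so equals $D$. Hence $D\in\mathcal C$. Also $D\ne C$, since $C$ is not $\alpha$-strong.

Conversely, suppose $B\in\mathcal C_\delta(V)$ and $B\subsetneq C$. The maximality of $B$ gives $\sigma(B)>\delta\ge\sigma(C)=\alpha$, so $B$ lies in a member of $\mathcal C_\alpha(C)$.

Thus $\mathcal C_\alpha(C)=\operatorname{maximal}\{B\in\mathcal C\mid B\subsetneq C\}$. These are exactly the sets $B\in\mathcal C$ with $p(B)=C$. ■
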